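\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\sC}{\mathscr C}
\newcommand{\sF}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\lm}{\bar\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Integral Test for Estimating Leading Eigenfunctions\\ of Stacked $L^4$-$m$-approximable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
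Consider the empirical covariance operator of $m$ consecutive values of a centered, non-zero, $L^4$-$m$-approximable process in a separable Hilbert space, based on $N$ observations, where $m\to\infty$ and $m=\mathrm o(N)$. If $N=\mathrm O(m^2)$, then for every such process and every fixed $j$, the $j$th empirical eigenfunction is asymptotically orthogonal to every deterministic direction. More precisely, for non-decreasing sample sizes $N=N_m$, some process in the class has a consistent leading empirical eigenfunction if and only if $\sum_m N_m^{-1/2}<\infty$. This determines how far the known mean square bound $\mathrm O(m^3/N)$ for the leading eigenfunction can be improved. Its spectral gap hypothesis is never satisfied. Nevertheless, the bound $\mathrm O(m^2(\log m)^{t}/N)$ holds, for all sequences $(m,N)$ as above, for a suitable Gaussian process if $t>2$, and for no process in the class if $t\le2$. For scalar Gaussian linear processes with positive spectral density, the obstruction extends to all estimators as a two-point lower bound.
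\end{abstract}

\section{Introduction}

Several methods for functional time series stack $m$ consecutive observations into one vector and project it onto the leading eigenfunctions of its empirical covariance operator. This step occurs when invertible and functional ARMA models are fitted, where $m$ has to grow with the sample size $N$, see \citet{AK} and \citet{KRA}. For scalar series it is the basis of singular spectrum analysis, see \citet{Gol}. Under the $L^4$-$m$-approximability of \citet{HK}, \citet{K} bounded the mean square error of the stacked covariance operator by $\mathrm O(m^3/N)$. From the perturbation inequalities in \citet{Bosq} he deduced the same order for the $j$th eigenfunction, provided that the $j$th spectral gap stays away from zero as $m\to\infty$. We ask how small the factor $m^3$ in the eigenfunction bound can be made for any process in this class.

Sampling errors and spectral gaps have both been studied. For scalar processes with more than four moments and polynomially decaying dependence, \citet{XW} found the operator norm rate $\sqrt{m\log m/N}$ for autocovariance matrices with bandwidth $m$. Limit theorems for the underlying quadratic forms are due to \citet{LW} and, for functional data, \citet{vD}. The extreme eigenvalues of Toeplitz matrices whose symbol has a peak of prescribed shape were analyzed by \citet{KMS} and \citet{Widom}; a quadratic peak leads to the scale $m^{-2}$. On the associated eigenvectors, see also the recent preprint \citet{Dom}. Under long memory the relative gaps between the top eigenvalues can persist, see \citet{MNT} and \citet{Tian}. For independent high-dimensional data, the inconsistency of principal components is known from \citet{Paul} and \citet{JL}. We know of no lower bound for stacked eigenfunctions that holds for every member of a weak dependence class.

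This article gives such a bound and shows that it is sharp. To each $L^4$-$m$-approximable process we attach a summable sequence $(\rho_m)$. If $m\to\infty$, $m=\mathrm o(N)$ and $N\rho_m^2\to0$, then empirical eigenfunctions of fixed index become orthogonal to every deterministic direction. This needs no linearity, no moments beyond the fourth, and no assumption on the shape of the spectral density. Conversely, we construct Gaussian linear processes whose leading eigenfunction has mean square error $\mathrm O(1/(N\rho_m^2))$, where $(\rho_m)$ can be made to dominate any given non-increasing summable sequence. The two results combine to the criterion $\sum_mN_m^{-1/2}<\infty$.

Section \ref{S2} fixes the notation and bounds the spectral gaps. Section \ref{S3} contains the lower bound, the construction and the integral test. Section \ref{S4} treats error bounds and arbitrary estimators, and Section \ref{S5} lists what is left open. All proofs are in Appendix \ref{SA}.

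A sequence of pairs $(m,N)$ with $2\le m\le N$ is called \emph{admissible} if $m\to\infty$ and $m/N\to0$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the process, but not on $m$ or $N$.

\section{Preliminaries}\label{S2}

\subsection{Notation and basic definitions}

Let $\cH\neq\{0\}$ be a real separable Hilbert space. We write $x\otimes y=\ip{x}{\cdot}y$ and $\nu_p(X)=(\E\|X\|^p)^{1/p}$, and $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ are the operator and Hilbert--Schmidt norms. For a centered stationary process $(X_k)_{k\in\mathbb Z}$ in $\cH$, put $\sC^h=\E X_0\otimes X_h$ and $X_k^{[m]}=(X_k,\dots,X_{k-m+1})^\top\in\cH^m$. The stacked covariance operator and its estimator are
\[
\sC_m=\E X_0^{[m]}\otimes X_0^{[m]},\qquad
\hat\sC_m=\frac1{N-m+1}\sum_{k=m}^N X_k^{[m]}\otimes X_k^{[m]}.
\]
Their eigenvalues, in non-increasing order and with multiplicity, are $\lambda_j=\lambda_j(m)$ and $\hat\lambda_j$. Associated unit eigenfunctions are $c_j$ and $\hat c_j$; for multiple eigenvalues any measurable choice is allowed. We let $\hat c_j'=\pm\hat c_j$, with the sign chosen so that $\ip{\hat c_j'}{c_j}\ge0$. Thus $\|\hat c_j'-c_j\|^2=2-2|\ip{\hat c_j}{c_j}|\le2$.

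\subsection{Comments on approximability and spectral gaps}

A process is \emph{causal} if $X_k=f(\varepsilon_k,\varepsilon_{k-1},\dots)$ for a measurable $f$ and an i.i.d.\ sequence $(\varepsilon_k)$. With an independent copy $(\varepsilon_k')$, its approximation errors are
\[
\theta_\ell=\nu_4\big(X_\ell-f(\varepsilon_\ell,\dots,\varepsilon_1,\varepsilon_0',\varepsilon_{-1}',\dots)\big),\qquad \ell\ge0.
\]
It is \emph{$L^4$-$m$-approximable} if $\nu_4(X_0)<\infty$ and $\sum_\ell\theta_\ell<\infty$.

\begin{assumption}\label{A}
The process $(X_k)$ is centered and $L^4$-$m$-approximable, and $X_0$ is not almost surely zero.
\end{assumption}

Under this assumption $\sum_h\|\sC^h\|_{\mathcal L}<\infty$, see \eqref{dyadic}. The spectral density operator $\sF(\omega)=\sum_{h\in\mathbb Z}\sC^he^{-ih\omega}$, acting on the complexification of $\cH$, is therefore compact, non-negative and continuous in $\omega$. Define
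\[
\lm=\max_\omega\|\sF(\omega)\|_{\mathcal L}>0,\qquad
g_m=\sum_{h\ge1}\|\sC^h\|_{\mathcal L}\min\Big\{1,\frac{h^2}{m^2}\Big\},\qquad
\rho_m=\frac{g_m}{\sqrt m}.
\]

\begin{proposition}\label{P}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[\textnormal{(a)}] We have $\sum_m\rho_m<\infty$ and $\rho_m=\mathrm o(1/m)$. If $\theta_\ell=\mathrm O(\ell^{-\beta})$ with $1<\beta<5/2$, then $\rho_m=\mathrm O(m^{-\beta})$.
\item[\textnormal{(b)}] For $2j\le m$ we have $0\le\lm-\lambda_j(m)\lesssim j^3g_m$. In particular, for every fixed $j$,
\[
\lambda_j(m)-\lambda_{j+1}(m)=\mathrm o(m^{-1/2}).
\]
\end{enumerate}
\end{proposition}

Hence the hypothesis in \citet[Section 4.1]{K} that a gap of fixed index stays away from zero is never satisfied. The constant process $X_k=X$ in Example 4.1(c) of that paper does have large gaps, but its lagged covariances do not decay, so it is not $L^4$-$m$-approximable.

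\begin{example}\label{Ex}
The index has to be fixed for the gaps to close. Let $X_k=(\varepsilon_k,2\varepsilon_{k-1})^\top\in\mathbb R^2$ with standard normal $\varepsilon_k$. The non-zero eigenvalues of $\sC_m$ are $5$, with multiplicity $m-1$, and the simple eigenvalues $4$ and $1$. So $\lambda_m(m)$ has distance one from the rest of the spectrum for all $m\ge2$.
\end{example}

\section{Main results}\label{S3}

\subsection{A lower bound for every process}

\begin{theorem}\label{T1}
Let Assumption \ref{A} hold and fix $j\in\mathbb N$. Along every admissible sequence with $N\rho_m^2\to0$,
\begin{equation}\label{concl}
\sqrt{N/m}\,(\hat\lambda_j-\lm)\to+\infty\ \text{ in probability},\qquad
\sup_{x\in\cH^m,\ \|x\|=1}\E|\ip{\hat c_j}{x}|\to0.
\end{equation}
In particular $\E\|\hat c_j'-c_j\|^2\to2$. The condition $N\rho_m^2\to0$ holds whenever $N=\mathrm O(m^2)$.
\end{theorem}

The error thus tends to its largest possible value, and eigenfunctions computed from two independent samples are asymptotically orthogonal to each other. The reason is that many almost orthogonal oscillating vectors have variance $\lm-\mathrm o(\sqrt{m/N})$. Their empirical variances fluctuate independently on the scale $\sqrt{m/N}$, so the largest fluctuations outweigh all differences between their true variances.

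\subsection{Processes that attain the lower bound}

\begin{theorem}\label{T2}
Let $X_k=\sum_{h\ge0}\psi_h\varepsilon_{k-h}\in\mathbb R$ with i.i.d.\ standard normal $\varepsilon_k$ and $\psi_0\ge\psi_1\ge\dots>0$. Suppose that for some $D\ge1$ and $1<\alpha\le\alpha'<3$,
\begin{equation}\label{reg}
D^{-1}(k/h)^{\alpha}\le\psi_h/\psi_k\le D\,(k/h)^{\alpha'},\qquad 1\le h\le k.
\end{equation}
Then $\theta_m\asymp\rho_m\asymp\sqrt m\,\psi_m$, the eigenvalue $\lambda_1(m)$ is simple, and
\begin{equation}\label{upper}
\E\|\hat c_1'-c_1\|^2\lesssim\frac1{N\theta_m^2}\qquad\text{for all }2\le m\le N.
\end{equation}
\end{theorem}

Such a process satisfies Assumption \ref{A} exactly when $\sum_h\sqrt h\,\psi_h<\infty$. Multiplying it by a unit vector gives an example in any $\cH$.

\begin{example}\label{Expoly}
Let $\psi_h=(1+h)^{-\beta-1/2}$ with $1<\beta<5/2$, so that $\theta_m\asymp m^{-\beta}$. Then $\hat c_1'$ is consistent if $N/m^{2\beta}\to\infty$. By Proposition \ref{P} and Theorem \ref{T1}, no process with $\theta_\ell=\mathrm O(\ell^{-\beta})$ that satisfies Assumption \ref{A} has a consistent $\hat c_j'$ along an admissible sequence with $N/m^{2\beta}\to0$.
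\end{example}

\subsection{The integral test}

\begin{theorem}\label{T3}
Let $N=N_m\ge m$ be non-decreasing integers with $N_m/m\to\infty$. There is a process satisfying Assumption \ref{A} with $\E\|\hat c_1'-c_1\|^2\to0$ if and only if
\begin{equation}\label{test}
\sum_{m}N_m^{-1/2}<\infty.
\end{equation}
More precisely:
\begin{enumerate}
\item[\textnormal{(a)}] If \eqref{test} holds, the process can be chosen Gaussian and linear, with $\lambda_1(m)$ simple for all $m$.
\item[\textnormal{(b)}] If \eqref{test} fails, then for every process satisfying Assumption \ref{A} there is a set $\mathcal E\subset\mathbb N$ with $\sum_{m\in\mathcal E}N_m^{-1/2}<\infty$ such that \eqref{concl} holds for every fixed $j$ as $m\to\infty$ outside $\mathcal E$.
\end{enumerate}
\end{theorem}

For instance, $N_m\asymp m^2(\log m)^t$ observations suffice for some process if $t>2$, and for none if $t\le2$.

\begin{remark}
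\begin{enumerate}
\item[(a)] The bound \eqref{upper} is sharper than those obtained by dividing a norm of $\hat\sC_m-\sC_m$ by the gap. In Example \ref{Expoly}, the gap-dependent bound of \citet{K} is at best of order $m^{2\beta+2}/N$, against $m^{2\beta}/N$ here. An operator norm rate as in \citet{XW} would still cost a factor $\log m$, which is too much for \eqref{test}. We use a norm adapted to $\sC_m$ instead, in the spirit of relative perturbation theory, see \citet{JW}.
\item[(b)] The barrier at $N\asymp m^2$ is due to $L^4$-$m$-approximability, and not to short memory as such. Theorem \ref{T2} also covers $\psi_h=(1+h)^{-\beta-1/2}$ with $1/2<\beta\le1$. The autocovariances are then still summable, and $N/m^{2\beta}\to\infty$ suffices. This supports the closing observation in \citet{K} that strong dependence helps in estimating eigenfunctions.
\end{enumerate}
\end{remark}

\section{Consequences of our results}\label{S4}

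\subsection{Consequences for error bounds}

\begin{corollary}\label{C}
Let $(a_m)$ be positive and non-decreasing, and consider the statement
\begin{equation}\label{shape}
\E\|\hat c_j'-c_j\|^2=\mathrm O(a_m^2/N)\quad\text{along every admissible sequence.}
\end{equation}
If \eqref{shape} holds for some fixed $j$ and some process satisfying Assumption \ref{A}, then $\liminf_m a_m\rho_m>0$, and hence $\sum_m1/a_m<\infty$. Conversely, if $\sum_m1/a_m<\infty$, then \eqref{shape} holds with $j=1$ for a Gaussian linear process satisfying Assumption \ref{A}.
\end{corollary}

The order $m^3/N$ corresponds to $a_m=m^{3/2}$. It is valid for $j=1$ and $\psi_h=(1+h)^{-2}$, although the gap closes. It fails for every $j$ as soon as $\theta_\ell=\mathrm O(\ell^{-\beta})$ for some $\beta>3/2$, which includes the functional AR(1) processes with four moments in \citet[Example 4.1(b)]{K}. The factor $m^3$ can be lowered to $m^2(\log m)^t$ for some process precisely when $t>2$.

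\subsection{Consequences for arbitrary estimators}

An estimator tailored to one process can always be exact for it. A lower bound for all estimators must therefore involve a second process. In the scalar Gaussian case with positive spectral density, this process can be chosen indistinguishable from the given one.

\begin{theorem}\label{T4}
Let $X_k=\sum_{h\ge0}\psi_h\varepsilon_{k-h}\in\mathbb R$, with i.i.d.\ standard normal $\varepsilon_k$ and real $\psi_h$, satisfy Assumption \ref{A} and $\min_\omega\sF(\omega)>0$. Along every admissible sequence with $N\rho_m^2\to0$ there are Gaussian linear processes $(X_k^\circ)$, depending on $(m,N)$, with approximation errors $\theta_\ell^\circ$ and leading stacked eigenfunctions $c_1^\circ$, such that
\begin{enumerate}
\item[\textnormal{(a)}] $\ip{c_1}{c_1^\circ}\to0$;
\item[\textnormal{(b)}] the total variation distance between the laws of $(X_1,\dots,X_N)$ and $(X_1^\circ,\dots,X_N^\circ)$ tends to zero;
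\item[\textnormal{(c)}] $\sum_\ell|\theta_\ell^\circ-\theta_\ell|\to0$.
\end{enumerate}
Consequently, all estimators $\check c$ with values in the unit sphere of $\mathbb R^m$ satisfy
\[
\limsup\ \min\big\{\E\ip{\check c(X_1,\dots,X_N)}{c_1}^2,\ \E\ip{\check c(X_1^\circ,\dots,X_N^\circ)}{c_1^\circ}^2\big\}\le\tfrac12.
\]
\end{theorem}

\section{Concluding remarks}\label{S5}

The summability of approximation errors that defines $L^4$-$m$-approximability reappears as a summability condition on the sample sizes. The leading stacked eigenfunction of some process in the class is consistently estimated by its empirical version exactly when $\sum_mN_m^{-1/2}<\infty$, for non-decreasing $N_m$ with $m=\mathrm o(N_m)$. The obstruction concerns individual eigenfunctions. It does not rule out consistent estimation of model operators through projections of growing rank.

Some questions remain open. We do not treat indices $j$ that grow with $m$, where Example \ref{Ex} shows that new effects occur, nor the limit law of $\hat c_1$ when $N\rho_m^2\asymp1$. Also, $N\rho_m^2\to\infty$ is shown to be sufficient only for $j=1$ and the processes in Theorem \ref{T2}.

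\appendix
\section{Proofs}\label{SA}

Throughout, $n=N-m+1$, $s=\sqrt{m/n}$ and $\Delta=\hat\sC_m-\sC_m$. Let $\mathfrak A_t=\sigma(\varepsilon_u:u\le t)$ and $P_t=\E(\cdot\mid\mathfrak A_t)-\E(\cdot\mid\mathfrak A_{t-1})$. We complexify all spaces when needed, which does not change eigenvalues; inner products are linear in the first argument. We write $\int G$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}G(\omega)\,d\omega$, and $\tilde x(\omega)=\sum_lx_le^{il\omega}$ for a finite sequence $x$. The $(l,l')$ block of $\sC_m$ is $\sC^{l'-l}$. Hence the components of $\sC_mx$ are Fourier coefficients of $\sF\tilde x$, and
\begin{equation}\label{toep}
\ip{\sC_mx}{x}=\int\ip{\sF\tilde x}{\tilde x}\le\lm\|x\|^2.
\end{equation}

Choose $\omega_0$ and a complex unit vector $v$ with $\sF(\omega_0)v=\lm v$. Let $\phi_l=\sqrt{2/(m+1)}\,\sin(\pi l/(m+1))$ for $1\le l\le m$, and $\phi_l=0$ otherwise, so that $\sum_l\phi_l^2=1$. Define
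\[
x(\tau)=\big(\phi_le^{-il(\omega_0+\tau)}v\big)_{l=1}^m,\qquad
R(h)=\sum_l\phi_l\phi_{l+h},\qquad
\sigma_m^2=\frac1m\sum_hR(h)^2.
\]

\begin{lemma}\label{L1}
Suppose only that $\sum_h\|\sC^h\|_{\mathcal L}<\infty$ and $\lm>0$. Then $1/16\le\sigma_m^2\le2$, and
\begin{equation}\label{bias}
0\le\lm-\ip{\sC_mx(\tau)}{x(\tau)}\lesssim(1+m^2\tau^2)g_m,\qquad\tau\in\mathbb R.
\end{equation}
The vectors $x(4\pi a/(m+1))$ with integers $1\le a\le m/2$ are orthonormal.
\end{lemma}

\begin{proof}
We have $0\le R\le1$, $R(h)=0$ for $|h|\ge m$, and $R(1)=\cos(\pi/(m+1))$. The triangle inequality in $\ell^2$ gives
\[
1-R(h)=\tfrac12\sum_l(\phi_l-\phi_{l+h})^2\le h^2(1-R(1))\le5h^2/m^2.
\]
So $R(h)\ge1/2$ for $|h|\le m/4$, and the bounds on $\sigma_m^2$ follow.

Put $\gamma(h)=\ip{\sC^hv}{v}$. Then $\lm=\sum_h\gamma(h)e^{-ih\omega_0}$ and $\ip{\sC_mx(\tau)}{x(\tau)}=\sum_hR(h)\gamma(h)e^{-ih(\omega_0+\tau)}$. By \eqref{toep}, the differences in \eqref{bias} for $\tau$ and $-\tau$ are both non-negative. Each is therefore at most their sum, which equals
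\[
2\sum_h\gamma(h)e^{-ih\omega_0}\big(1-R(h)\cos h\tau\big).
\]
Since $0\le1-R(h)\cos h\tau\le\min\{2,\,5h^2/m^2+h^2\tau^2/2\}$, we obtain \eqref{bias}.

Finally, $\phi_l^2=(1-\cos(2\pi l/(m+1)))/(m+1)$ for $0\le l\le m$. Hence $\sum_l\phi_l^2e^{2\pi ild/(m+1)}=0$ for integers $2\le|d|\le m-1$, which gives the orthogonality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P}}]
(a) Let $p_i=\nu_2(P_0X_i)$ and $r_\ell=(\sum_{i\ge\ell}p_i^2)^{1/2}=\nu_2(\E(X_\ell\mid\mathfrak A_0))$. The approximation in the definition of $\theta_\ell$ is centered and independent of $\mathfrak A_0$, so $p_\ell\le r_\ell\le\theta_\ell$. Orthogonality of martingale differences gives $\|\sC^h\|_{\mathcal L}\le\sum_{i\ge0}p_ip_{i+h}$ for $h\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dyadic}
\sum_{L\le h<2L}\|\sC^h\|_{\mathcal L}\le\Big(\sum_ip_i\Big)\sqrt L\,r_L,\qquad L\in\mathbb N.
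\end{equation}
The sequence $(r_\ell)$ is non-increasing and summable, and $\sum_mm^{-1/2}\min\{1,h^2/m^2\}\le3\sqrt h$. Therefore
\[
\sum_m\rho_m\le3\sum_{h\ge1}\sqrt h\,\|\sC^h\|_{\mathcal L}\lesssim\sum_{k\ge0}2^kr_{2^k}<\infty.
\]
As $(\rho_m)$ is non-increasing, $m\rho_m\to0$. Also, \eqref{dyadic} yields $g_m\lesssim\sum_k\min\{1,4^k/m^2\}2^{k/2}\theta_{2^k}$. This is $\mathrm O(m^{1/2-\beta})$ under the stated decay.

(b) The operator $\lm-\sC_m$ is non-negative. By Lemma \ref{L1}, its compression to the span of $x(4\pi a/(m+1))$, $a\le j$, has trace $\lesssim j^3g_m$. The Courant--Fischer principle gives the first claim, and $g_m=\sqrt m\rho_m=\mathrm o(m^{-1/2})$ gives the second.
\end{proof}

The next two lemmas use the dependence measure of \citet{Wu} and follow the approximation method of \citet{LW}. For a centered causal process $Y=(Y_k)$ with four moments, let $\delta_\ell(Y)=\nu_4(Y_\ell-Y_\ell^*)$, where $Y_\ell^*$ arises by replacing only $\varepsilon_0$ by $\varepsilon_0'$. Thus $\delta_\ell(Y)=0$ for $\ell<0$. Put $\Theta(Y)=\sum_\ell\delta_\ell(Y)$. Both $X_\ell$ and $X_\ell^*$ have $L^4$-distance $\theta_\ell$ from the version in which $\varepsilon_0,\varepsilon_{-1},\dots$ are all replaced by a third copy. So $\delta_\ell(X)\le2\theta_\ell$, and $\Theta(X)<\infty$ under Assumption \ref{A}.

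Hilbert space-valued martingale differences satisfy Burkholder's inequality $\nu_4(\sum_td_t)^2\le C\sum_t\nu_4(d_t)^2$, see e.g.\ \citet{Pin}. Here and in Lemma \ref{L2}, $C$ denotes absolute constants. We have $Y_t=\sum_{\ell\ge0}P_{t-\ell}Y_t$ and $\nu_4(P_{t-\ell}Y_t)\le\delta_\ell(Y)$. Applying the inequality for each $\ell$ gives
\begin{equation}\label{burk}
\nu_4\Big(\sum_tB_tY_t\Big)\le C\,\Theta(Y)\Big(\sum_t\|B_t\|_{\mathcal L}^2\Big)^{1/2}
\end{equation}
for finitely many bounded linear maps $B_t$ from $\cH$ into a Hilbert space.

\begin{lemma}\label{L2}
Let $Y,Z$ be centered and causal with respect to $(\varepsilon_k)$, with four moments and $\Theta(Y),\Theta(Z)<\infty$. Put $\Delta(Y,Z)=n^{-1}\sum_{k=m}^N(Y_k^{[m]}\otimes Z_k^{[m]}-\E Y_k^{[m]}\otimes Z_k^{[m]})$. If $m\le n$, then for every deterministic $x$,
\[
\nu_2\big(\Delta(Y,Z)x\big)\le C\,\Theta(Y)\Theta(Z)\,s\,\|x\|.
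\]
\end{lemma}

\begin{proof}
It suffices to consider real unit vectors $x$. The $i$th component of $n\Delta(Y,Z)x$ is $S-\E S$, where
\[
S=\sum_{k=m}^NU_kZ_{k-i+1},\qquad U_k=\sum_{l=1}^m\ip{Y_{k-l+1}}{x_l}.
\]
Fix $r\in\mathbb Z$, and let a star now indicate that $\varepsilon_r$ is replaced by $\varepsilon_r'$. Then $P_rS=\E(S-S^*\mid\mathfrak A_r)$, and
\[
S-S^*=\sum_{k=m}^NU_k(Z_{k-i+1}-Z^*_{k-i+1})+\sum_{t=1}^NA_t(Y_t-Y_t^*),\qquad A_t=\sum_lx_l\otimes Z^*_{t+l-i},
\]
where the last sum runs over $1\le l\le m$ with $m\le t+l-1\le N$. By \eqref{burk}, $\nu_4(U_k)\le C\Theta(Y)$ and $\nu_4(\|A_t\|_{\mathcal S})\le C\Theta(Z)$. H\"older's inequality gives
\[
\nu_2(P_rS)\le C\sum_{t=1}^N\big(\Theta(Y)\delta_{t-r}(Z)+\Theta(Z)\delta_{t-r}(Y)\big).
\]
The right side is at most $2C\Theta(Y)\Theta(Z)$ for each $r$, and its sum over $r$ is $N$ times this number. Thus
\[
\E\|S-\E S\|^2=\sum_r\nu_2(P_rS)^2\le4C^2N\,\Theta(Y)^2\Theta(Z)^2.
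\]
Sum over the $m$ components and use $N\le2n$.
\end{proof}

\begin{lemma}\label{L3}
Let Assumption \ref{A} hold and fix $K\in\mathbb N$. Along an admissible sequence, let $\tau\to0$ with $m\tau\to\infty$. Put $x^a=x(a\tau)$ and $W_{ab}=\ip{\Delta x^a}{x^b}/(\sigma_ms)$ for $1\le a,b\le K$. Then $W_{ab}\to0$ in probability for $a\ne b$, and $(W_{11},\dots,W_{KK})$ converges in law to a vector of independent $\mathcal N(0,\lm^2)$ variables.
\end{lemma}

\begin{proof}
\emph{Step 1: finite memory.} Let $Y$ be a centered, bounded, causal process such that $Y_k$ depends only on $\varepsilon_k,\dots,\varepsilon_{k-M+1}$. Define $W^Y_{ab}$ with $\Delta(Y,Y)$ in place of $\Delta$, keeping the vectors $x^a$. Put $\omega_a=\omega_0+a\tau$, $\xi_t=\ip{Y_t}{v}$, $F_Y(\omega)=\sum_h\E(\xi_h\bar\xi_0)e^{-ih\omega}$ and $U_k^a=\sum_l\phi_le^{il\omega_a}\xi_{k-l+1}$. Then
\[
W^Y_{ab}=\frac1{\sigma_m\sqrt{mn}}\sum_{k=m}^N\big(\bar U_k^aU_k^b-\E\bar U_k^aU_k^b\big).
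\]
Since $\phi_l=\mathrm O(m^{-1/2})$ and $\phi_{l+1}-\phi_l=\mathrm O(m^{-3/2})$ uniformly in $l\in\mathbb Z$, we have, uniformly in $d$,
\begin{align*}
\E U^a_{k+d}\bar U^b_k&=e^{id\omega_b}F_Y(\omega_b)\sum_l\phi_l\phi_{l-d}e^{il(\omega_a-\omega_b)}+\mathrm O(1/m),\\
\E U^a_{k+d}U^b_k&=\mathrm O(1)\sum_l\phi_l\phi_{l-d}e^{il(\omega_a+\omega_b)}+\mathrm O(1/m).
\end{align*}
Summation by parts gives $|\sum_l\phi_l\phi_{l-d}e^{ilt}|\lesssim1/(m|e^{it}-1|)$. This tends to zero for $t=\omega_a-\omega_b$ with $a\ne b$. It also tends to zero for $t=\omega_a+\omega_b$: use $\tau\to0$ if $\omega_0\notin\pi\mathbb Z$, and additionally $m\tau\to\infty$ if $\omega_0\in\pi\mathbb Z$.

A joint cumulant of four of the variables $\xi_t,\bar\xi_t$ vanishes unless all indices lie within distance $3M$. Hence all fourth cumulants of the $U_k^a$ and their conjugates are $\mathrm O(m\cdot m^{-2})$. With $\Cov(A,B)=\E A\bar B-\E A\,\E\bar B$, it follows that
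\[
\Cov\big(\bar U^a_{k+d}U^b_{k+d},\ \bar U_k^{a'}U_k^{b'}\big)=\mathbf 1_{\{a=a',\,b=b'\}}\,e^{id(b-a)\tau}F_Y(\omega_0)^2R(d)^2+\mathrm o(1)
\]
uniformly in $d$. The left side is zero for $|d|\ge m+M$. As $m/n\to0$, we get
\[
\Cov(W^Y_{ab},W^Y_{a'b'})=\mathbf 1_{\{a=a',\,b=b'\}}\frac{F_Y(\omega_0)^2}{m\sigma_m^2}\sum_dR(d)^2e^{id(b-a)\tau}+\mathrm o(1).
\]
We have $|R(d+1)-R(d)|\lesssim1/m$, so $R^2$ has bounded total variation. For $a\ne b$ the last sum is therefore $\mathrm O(1/\tau)=\mathrm o(m)$, and $W^Y_{ab}\to0$ in $L^2$. The covariance matrix of $(W^Y_{aa})_a$ tends to $F_Y(\omega_0)^2$ times the identity.

Split a fixed real linear combination of the $W^Y_{aa}$ into blocks of $m+M$ consecutive indices $k$. The $\mathrm O(n/m)$ block sums are 1-dependent. Each $U_k^a$ consists of $M$ weighted sums of independent, centered, bounded variables, so $\nu_6(U_k^a)=\mathrm O(1)$. Thus each block sum has $L^3$-norm $\mathrm O(s)$, and the third absolute moments add up to $\mathrm O(s)\to0$. By \citet[Theorem 2.6]{CS}, a sum of centered 1-dependent variables with total variance one has Kolmogorov distance from $\mathcal N(0,1)$ at most an absolute constant times the sum of the third absolute moments. By the Cram\'er--Wold device, the lemma holds for $Y$, with $F_Y(\omega_0)$ in place of $\lm$.

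\emph{Step 2: approximation.} Let $Y_k'=\E(X_k\mid\varepsilon_k,\dots,\varepsilon_{k-M+1})$. Jensen's inequality gives $\delta_\ell(Y')\le\delta_\ell(X)$, so
\[
\delta_\ell(X-Y')\le2\min\{\delta_\ell(X),\nu_4(X_0-Y_0')\}.
\]
By martingale and dominated convergence, $\Theta(X-Y')\to0$ as $M\to\infty$. Truncating and recentering $Y'$ gives a process $Y$ as in Step 1 with $\Theta(Y'-Y)\le2M\nu_4(Y_0'-Y_0)$. So for each $\eta\in(0,1)$ we can achieve $\Theta(X-Y)\le\eta$.

Now $\Delta-\Delta(Y,Y)=\Delta(X-Y,X)+\Delta(Y,X-Y)$. Lemma \ref{L2} gives $\nu_2(W_{ab}-W^Y_{ab})\lesssim\eta$, with a constant depending only on $X$. Moreover,
\[
F_Y(\omega_0)^{1/2}=\lim_{L\to\infty}\nu_2\Big(L^{-1/2}\sum_{t=1}^L\ip{Y_t}{v}e^{-it\omega_0}\Big),
\]
and the same limit for $X$ is $\lm^{1/2}$. By \eqref{burk}, $|F_Y(\omega_0)^{1/2}-\lm^{1/2}|\lesssim\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

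\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
The hypothesis says that $g_m=\mathrm o(s)$. Let $m\tau\to\infty$ so slowly that $\tau\to0$ and $m^2\tau^2g_m=\mathrm o(s)$. Fix $T>2$ and $\eta>0$. Choose $K$ so large that, with probability greater than $1-\eta$, at least $j$ of $K$ independent $\mathcal N(0,\lm^2)$ variables exceed $T$.

By Lemma \ref{L3}, the following event eventually has probability at least $1-2\eta$: we have $\sum_{a\ne b}|W_{ab}|\le1$, and $W_{aa}>T$ for all $a$ in some set $J$ of size $j$. By \eqref{bias}, eventually $\sum_{a\le K}\ip{(\lm-\sC_m)x^a}{x^a}\le\sigma_ms$.

On this event, let $x=\sum_{a\in J}t_ax^a$ with $\sum_a|t_a|^2=1$. Since $\lm-\sC_m$ is non-negative, the Cauchy--Schwarz inequality gives $\ip{(\lm-\sC_m)x}{x}\le\sigma_ms$. Hence
\[
\ip{(\hat\sC_m-\lm)x}{x}=\ip{\Delta x}{x}-\ip{(\lm-\sC_m)x}{x}\ge(T-2)\sigma_ms>0.
\]
In particular $x\ne0$, so the $x^a$ with $a\in J$ span a space of dimension $j$. As $\|x\|^2\le j$ and $\sigma_m\ge1/4$, the Courant--Fischer principle yields $\hat\lambda_j-\lm\ge(T-2)s/(4j)$. Since $T$ and $\eta$ are arbitrary, the first part of \eqref{concl} follows.

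For $z>\lm$ put $G(z)=(z-\sC_m)^{-1}$. Then $\|G(z)\|_{\mathcal L}\le(z-\lm)^{-1}$ and $G(z)=\int_z^\infty G(y)^2\,dy$. On the event $\hat\lambda_j\ge\lm+Ts$, the eigenvalue equation reads $\hat c_j=G(\hat\lambda_j)\Delta\hat c_j$. For a deterministic unit vector $x$ this gives
\[
|\ip{\hat c_j}{x}|\le\|\Delta G(\hat\lambda_j)x\|\le\int_{\lm+Ts}^\infty\|\Delta G(y)^2x\|\,dy.
\]
The vectors $G(y)^2x$ are deterministic. By Lemma \ref{L2}, the expectation of the integral is $\lesssim s\int_{Ts}^\infty u^{-2}\,du=1/T$, uniformly in $x$. Therefore
\[
\sup_{\|x\|=1}\E|\ip{\hat c_j}{x}|\lesssim\mathbb P(\hat\lambda_j<\lm+Ts)+1/T,
\]
which proves the second part of \eqref{concl}. The last assertion follows from $\rho_m=\mathrm o(1/m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
\emph{Step 1: the spectral peak.} By \eqref{reg}, $\sum_h\psi_h<\infty$. The autocovariance $\gamma(h)=\sum_i\psi_i\psi_{i+h}$ is positive and non-increasing in $h\ge0$, and $\psi_0\psi_h\le\gamma(h)\le\psi_h\sum_i\psi_i$. In particular $\lm=\sF(0)$. Summing \eqref{reg} and using $1<\alpha\le\alpha'<3$, we find
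\[
\sum_{h\le m}\frac{h^2}{m^2}\psi_h\asymp m\psi_m,\qquad\sum_{h>m}\psi_h\lesssim m\psi_m,\qquad\sum_{h\ge m}\psi_h^2\asymp m\psi_m^2.
\]
By Gaussianity, $\theta_m^2$ is a constant multiple of the last sum. Thus $g_m\asymp m\psi_m\asymp m\gamma(m)$ and $\theta_m\asymp\rho_m\asymp\sqrt m\psi_m$. By \eqref{bias} with $\tau=0$, we have $\lm-\lambda_1\lesssim g_m$.

For $\pi/m\le|\omega|\le\pi$ let $L=\lfloor\pi/|\omega|\rfloor\in[1,m]$. If $L/2\le h\le L$, then $h|\omega|\in[\pi/4,\pi]$. Hence, by \eqref{reg},
\[
\lm-\sF(\omega)=2\sum_{h\ge1}\gamma(h)(1-\cos h\omega)\gtrsim L\psi_L\gtrsim(m|\omega|)^{\alpha-1}g_m.
\]
Consequently,
\begin{equation}\label{weight}
w(\omega)\coloneqq1+\frac{\lm-\sF(\omega)}{g_m}\gtrsim(1+m|\omega|)^{\alpha-1},\qquad|\omega|\le\pi.
\end{equation}
On $\mathbb R^m$ we use the Hilbert norm given by $\|x\|_*^2=\int w|\tilde x|^2=\|x\|^2+\ip{(\lm-\sC_m)x}{x}/g_m$. Note that $\|c_1\|_*\lesssim1$.

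\emph{Step 2: the gap.} Let $\mathbf 1=(1,\dots,1)^\top$. The matrix $B=\sC_m-\gamma(m)\mathbf 1\mathbf 1^\top$ has non-negative entries, so its largest eigenvalue $\mu$ has a unit eigenvector $u$ with non-negative entries. The quadratic forms of $B$ and $\sC_m$ agree on $\mathbf 1^\perp$. Therefore $\lambda_2\le\mu$, and
\[
\lambda_1\ge\ip{\sC_mu}{u}=\mu+\gamma(m)\|u\|_1^2\ge\lambda_2+\gamma(m)\|u\|_1^2.
\]
Also $\ip{\sC_mu}{u}\ge\mu\ge\lambda_1-m\gamma(m)$, so $\|u\|_*\lesssim1$. By \eqref{weight} there is a constant $K$, independent of $m$, such that $\{|\omega|\le K/m\}$ carries at least half of $\int|\tilde u|^2=1$. Since $|\tilde u|\le\|u\|_1$, this forces $\|u\|_1^2\ge\pi m/(2K)$. Hence $\lambda_1-\lambda_2\gtrsim m\gamma(m)\asymp g_m$. So $\lambda_1$ is simple, and
\begin{equation}\label{coerc}
g_m\|y\|_*^2=(g_m+\lm-\lambda_1)\|y\|^2+\ip{(\lambda_1-\sC_m)y}{y}\lesssim\ip{(\lambda_1-\sC_m)y}{y},\qquad y\perp c_1.
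\end{equation}

\emph{Step 3: the sampling error.} If $m>n$, then $N\theta_m^2\lesssim m^2\psi_m^2\lesssim1$ and \eqref{upper} is trivial. So let $m\le n$. We claim that there is a random variable $\zeta\ge0$ with
\begin{equation}\label{form}
|\ip{\Delta x}{y}|\le\zeta\|x\|_*\|y\|_*\quad\text{for all }x,y\in\mathbb R^m,\qquad\nu_2(\zeta)\lesssim s.
\end{equation}
As $\Delta$ is symmetric, it suffices to treat $x=y$. For an integer interval $I\subset[1,N]$ put
\begin{align*}
V_I&=\sum_{k\in\mathbb Z}\Big(\sum_{l:\,k-l+1\in I}x_lX_{k-l+1}\Big)^2,\\
Q_I(\omega)&=\sum_{t,t'\in I,\ |t-t'|<m}\big(X_tX_{t'}-\gamma(|t-t'|)\big)\cos((t-t')\omega).
\end{align*}
Expanding the square gives $V_I-\E V_I=\int Q_I|\tilde x|^2$, and \eqref{toep} gives $\E V_I\le\lm|I|\,\|x\|^2$.

Let $I_0=[1,N]$, $I_1=[1,m-1]$ and $I_2=[N-m+2,N]$. Then $n\ip{\hat\sC_mx}{x}=V_{I_0}-T_1-T_2$, where $T_1$ and $T_2$ collect the terms of $V_{I_0}$ with $k<m$ and $k>N$. Since $0\le T_i\le V_{I_i}$, we have $|T_i-\E T_i|\le|V_{I_i}-\E V_{I_i}|+\lm m\|x\|^2$. As $\hat\sC_m$ is unbiased, the first part of \eqref{form} holds with
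\[
\zeta=\frac1n\Big(2\lm m+\sum_{i=0}^2\ \sup_{0\le\omega\le\pi}\frac{|Q_{I_i}(\omega)|}{w(\omega)}\Big).
\]

A quadratic form in $(X_1,\dots,X_N)$ with symmetric matrix $A$ has variance at most $2\lm^2\|A\|_{\mathcal S}^2$. Thus $\nu_2(Q_I(\omega))\lesssim\sqrt{mN}$ and $\nu_2(Q_I'(\omega))\lesssim m\sqrt{mN}$. Fix $r\ge2$ with $r(\alpha-1)>1$. Polynomials $Q$ of degree two in Gaussian variables satisfy $\nu_r(Q)\le(r-1)\nu_2(Q)$, see \citet[Theorem 5.10]{Janson}. On $J_k=[k\pi/m,(k+1)\pi/m]$ we have
\[
\sup_{J_k}|Q_I|\le|Q_I(k\pi/m)|+\int_{J_k}|Q_I'(\omega)|\,d\omega,
\]
so this supremum has $L^r$-norm $\lesssim\sqrt{mN}$. By \eqref{weight},
\[
\E\sup_{[0,\pi]}\big(|Q_I|/w\big)^r\lesssim(mN)^{r/2}\sum_{k\ge0}(1+k)^{-r(\alpha-1)}\lesssim(mN)^{r/2}.
\]
Since $m\le n$ and $N\le2n$, this proves \eqref{form}.

\emph{Step 4: the eigenfunction.} Write $\hat c_1'=tc_1+y$ with $t\in[0,1]$ and $y\perp c_1$. Then $1-t\le\|y\|^2\le\|y\|_*$. Hence $\|\hat c_1'-c_1\|_*\lesssim\|y\|_*$ and $\|\hat c_1'+c_1\|_*\lesssim1+\|y\|_*$. Because $\hat c_1'$ maximizes the quadratic form of $\hat\sC_m$ on the unit sphere,
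\[
\ip{(\lambda_1-\sC_m)y}{y}=\ip{\sC_mc_1}{c_1}-\ip{\sC_m\hat c_1'}{\hat c_1'}\le\ip{\Delta(\hat c_1'-c_1)}{\hat c_1'+c_1}.
\]
By \eqref{coerc} and \eqref{form}, $g_m\|y\|_*\le C_0\zeta(1+\|y\|_*)$ for a constant $C_0$. If $C_0\zeta\le g_m/2$, then $\|y\|\le\|y\|_*\le2C_0\zeta/g_m$. Otherwise $\|y\|\le1\le2C_0\zeta/g_m$. Therefore
\[
\E\|\hat c_1'-c_1\|^2\le2\E\|y\|^2\lesssim\frac{s^2}{g_m^2}=\frac1{n\rho_m^2}\lesssim\frac1{N\theta_m^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L4}
Let $(b_m)$ be positive, non-increasing and summable. Then some process in Theorem \ref{T2} satisfies Assumption \ref{A} and $\theta_m/b_m\to\infty$.
\end{lemma}

\begin{proof}
By condensation, $\sum_k2^kb_{2^k}<\infty$. Choose $1\le K_k\to\infty$ with $\sum_kK_k2^kb_{2^k}<\infty$, and put
\[
z_k=\sum_{i\ge0}2^{-|i-k|/4}K_i2^ib_{2^i},\qquad k\ge0.
\]
Then $\sum_kz_k<\infty$, $z_k\ge K_k2^kb_{2^k}$, and $2^{-1/4}\le z_{k+1}/z_k\le2^{1/4}$. Let $\psi_h=2^{-3k/2}z_k$ for $2^k\le h<2^{k+1}$, and $\psi_0=\psi_1$. From one dyadic block to the next, $\psi$ is multiplied by a factor in $[2^{-7/4},2^{-5/4}]$. So $\psi$ is non-increasing and satisfies \eqref{reg} with $\alpha=5/4$ and $\alpha'=7/4$. Further, $\sum_h\sqrt h\,\psi_h\le\sqrt2\sum_kz_k<\infty$, and $\sqrt m\,\psi_m\ge2^{-k}z_k\ge K_kb_m$ for $2^k\le m<2^{k+1}$.
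\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
For (a), apply Lemma \ref{L4} with $b_m=N_m^{-1/2}$. Then $N_m\theta_m^2\to\infty$, and \eqref{upper} gives the claim.

For (b), Proposition \ref{P} allows us to choose $1\le K_m\to\infty$ with $\sum_mK_m\rho_m<\infty$. Let $\mathcal E=\{m:N_m^{-1/2}\le K_m\rho_m\}$. Then $\sum_{m\in\mathcal E}N_m^{-1/2}<\infty$, so the complement of $\mathcal E$ is infinite. On this complement $N_m\rho_m^2\le K_m^{-2}\to0$, and Theorem \ref{T1} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C}}]
Suppose that \eqref{shape} holds and $a_m\rho_m\to0$ along a subsequence. As also $m\rho_m^2\to0$, we can choose $N$ along this subsequence with $\max\{a_m^2,m\}=\mathrm o(N)$ and $N\rho_m^2\to0$. The mean square error then tends to $0$ by \eqref{shape} and to $2$ by Theorem \ref{T1}, a contradiction. Hence $1/a_m=\mathrm O(\rho_m)$, which is summable. The converse follows from Lemma \ref{L4} with $b_m=1/a_m$ and from \eqref{upper}.
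\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
We add a narrow bump to the spectral density, a device also used for Toeplitz covariance matrices by \citet{CRZ}. By the hypothesis and Proposition \ref{P}, $g_m=\mathrm o(\min\{s,m^{-1/2}\})$. So there are $\eta\in(0,1)$ and integers $K\le m/2$, depending on $(m,N)$, with
\[
K\to\infty,\qquad K^2g_m=\mathrm o(\eta),\qquad\eta=\mathrm o(\min\{s,m^{-1/2}\}).
\]
Take $v=1$. For $1\le a\le K$ put $x^a=x(4\pi a/(m+1))$, $\omega_a=\omega_0+4\pi a/(m+1)$ and
\[
B_a(\omega)=\frac{|\tilde x^a(\omega)|^2+|\tilde x^a(-\omega)|^2}{2m}=\frac1m\sum_hR(h)\cos(h\omega_a)\cos(h\omega).
\]
The $x^a$ are orthonormal, so Bessel's inequality gives $\sum_aB_a\le1$. We can therefore fix $a$ with $\int B_a|\tilde c_1|^2\le1/K$.

Let $\kappa_0=1/m$ and $\kappa_h=2R(h)\cos(h\omega_a)/m$ for $1\le h<m$. Then $\operatorname{Re}\tilde\kappa=B_a$, $\sum_h|\kappa_h|\le2$ and $\sum_h\kappa_h^2\le4/m$. Define
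\[
X_k^\circ=X_k+\eta\sum_{h=0}^{m-1}\kappa_hX_{k-h},\qquad\text{so that}\qquad\sF^\circ-\sF=(2\eta B_a+\eta^2|\tilde\kappa|^2)\sF\ge0.
\]

(a) We have $\int B_a|\tilde x^a|^2\ge(2m)^{-1}\int|\tilde x^a|^4=\sigma_m^2/2$. By \eqref{toep} and \eqref{bias},
\[
\lambda_1^\circ\ge\ip{\sC_m^\circ x^a}{x^a}\ge\lm-\mathrm O(K^2g_m)+\eta\sigma_m^2\min\sF.
\]
So eventually $\lambda_1^\circ-\lambda_1\gtrsim\eta$. On the other hand, since $B_a^2\le B_a$,
\[
\|(\sC_m^\circ-\sC_m)c_1\|^2\le\int(\sF^\circ-\sF)^2|\tilde c_1|^2\lesssim\eta^2(1/K+\eta^2)=\mathrm o(\eta^2).
\]
The claim follows from $(\lambda_1^\circ-\lambda_1)\ip{c_1^\circ}{c_1}=\ip{c_1^\circ}{(\sC_m^\circ-\sC_m)c_1}$.

(b) The two samples have covariance matrices $\sC_N$ and $\sC_N^\circ$. Let $d_i\ge0$ be the eigenvalues of $\sC_N^{-1/2}(\sC_N^\circ-\sC_N)\sC_N^{-1/2}$. Since $|\sF^\circ-\sF|\lesssim\eta|\tilde\kappa|$, the Kullback--Leibler divergence satisfies
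\[
\tfrac12\sum_i\big(d_i-\log(1+d_i)\big)\le\tfrac14\sum_id_i^2\le\frac{N\int(\sF^\circ-\sF)^2}{4(\min\sF)^2}\lesssim\frac{N\eta^2}m\to0.
\]
Pinsker's inequality gives the claim.

(c) The approximation errors are seminorms of the process. So $|\theta_\ell^\circ-\theta_\ell|\le\eta\vartheta_\ell$, where $\vartheta_\ell$ is the approximation error of $\sum_h\kappa_hX_{k-h}$. It is a constant multiple of $(\sum_{h\ge\ell}(\kappa*\psi)_h^2)^{1/2}$. Note that $\sum_h|\psi_h|\le\sum_h\theta_h<\infty$. Young's inequality gives $\vartheta_\ell\lesssim\|\kappa\|_2\|\psi\|_1\lesssim m^{-1/2}$ for all $\ell$, and $\vartheta_\ell\le\|\kappa\|_1\theta_{\ell-m}$ for $\ell\ge m$. Hence $\sum_\ell|\theta_\ell^\circ-\theta_\ell|\lesssim\eta\sqrt m\to0$.

Finally, $\ip{u}{c_1}^2+\ip{u}{c_1^\circ}^2\le1+|\ip{c_1}{c_1^\circ}|$ for every unit vector $u$. By (a) and (b), the two expectations in the last assertion add up to at most $1+\mathrm o(1)$.
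\end{proof}

\end{document}
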